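\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}

\begin{document}

\title{Sharp monotonicity in the degrees of freedom for convex sets of Student probability at least one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\T_p$ be a standard Student vector in $\R^n$ with $p$ degrees of freedom, and let $0<p<q\le\infty$ and $0<\al\le\frac12$. Among all convex sets that contain $\T_p$ with probability $1-\al$, half-spaces are shown to be the least likely to contain $\T_q$. So no such set loses probability when degrees of freedom are added. A stronger form of this comparison applies to studentized maxima of linear forms in a normal vector, such as the statistics of Tukey, Dunnett and Scheff\'e. Their level-$\al$ critical values decrease in $p$, proportionally at least as fast as the one-sided Student critical value, and the expected widths of the corresponding simultaneous intervals decrease as well. The threshold $\frac12$ is the best one that does not depend on $n$ and $p$.
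\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60E15; secondary 52A40, 62E15, 62J15.

\noindent\emph{Keywords:} multivariate Student distribution, stochastic monotonicity, convex sets, Ehrhard's inequality, simultaneous confidence intervals.

\section{Summary and discussion}\label{intro}

For real $p>0$, let $S_p$ be a positive random variable such that $pS_p^2$ has the $\chi^2$ distribution with $p$ degrees of freedom, and put $S_\infty:=1$. Let $\Z=(Z_1,\dots,Z_n)$ be a standard normal vector independent of all the $S_p$. The standard Student vector and the tail function of its coordinates are
\begin{equation*}
\T_p:=\Z/S_p\quad\text{and}\quad G_p(x):=\P(Z_1/S_p>x).
\end{equation*}
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The words ``increasing'' and ``decreasing'' are used in the strict sense.

Pinelis \cite[Theorem~1.1]{pinelis} proved that $G_q/G_p$ is decreasing on $[0,\infty)$ whenever $0<p<q\le\infty$. In particular, $G_q<G_p$ on $(0,\infty)$, so that Student's critical values decrease in the degrees of freedom; see also Ghosh \cite{ghosh}. Simultaneous inference calls for more than this. Its critical values are determined by probabilities $\P(\T_p\in K)$ for convex sets $K$, often of large dimension, and these rarely have a usable closed form. Do additional degrees of freedom help there too, and by how much?

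Some restriction is needed. The proof in \cite{pinelis} starts from the fact that the Student density at the origin increases in $p$. For $n\ge3$ it decreases \cite{ley-neven}, and so small centered balls lose probability. We shall see that it is enough for $K$ to have probability at least $\frac12$, and that the one-dimensional case is then the least favorable one.

For $\al\in(0,1)$, define $t_p=t_p(\al)$ by $G_p(t_p)=\al$. Let
\begin{equation*}
\ka_p=\ka_p(\al):=
\begin{cases}
t_p/t_\infty&\text{if }0<\al<\frac12,\\
1/\E S_p&\text{if }\al=\frac12.
\end{cases}
\end{equation*}
This is the factor by which estimating the variance inflates the one-sided normal critical value. The second line is the limit of the first as $\al\uparrow\frac12$, because $-G_p'(0)=\E S_p/\sqrt{2\pi}$. One has
\begin{equation}\label{eq:kappa}
\frac{\ka_q}{\ka_p}\le\frac{\E S_p}{\E S_q}<1\quad\text{for }0<p<q\le\infty.
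\end{equation}
The second inequality is \cite[Lemma~2.1]{pinelis}. The first compares expected lengths of Student intervals, a subject studied in \cite{kagan-malinovsky,zhang-fang}; a short proof is included in Section~\ref{proofs}.

\begin{theorem}\label{th:main}
Let $0<p<q\le\infty$ and $0<\al\le\frac12$. Let $K\subset\R^n$ be a closed convex set with $\P(\T_p\notin K)=\al$. Then
\begin{equation}\label{eq:main}
\P(\T_q\notin xK)\le G_q(xt_p)\quad\text{for all }x\ge\ka_q/\ka_p,
\end{equation}
and in particular for $x=1$. For each such $x$, equality holds if and only if $K$ is a half-space.
\end{theorem}

The set $K$ need not be symmetric or bounded. Since affine preimages of convex sets are convex, the case $x=1$ of \eqref{eq:main} also covers Student vectors with any location and scatter. That case can be written as
\begin{equation}\label{eq:ratio}
\frac{\P(\T_q\notin K)}{\P(\T_p\notin K)}\le\frac{G_q(t_p)}{G_p(t_p)}.
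\end{equation}
Thus the decreasing function $G_q/G_p$ of \cite{pinelis} gives the exact upper bound on the tail ratios of all convex sets in all dimensions, at each level $\al\le\frac12$.

The first corollary concerns stochastic monotonicity and generalized moments.

\begin{corollary}\label{cor:sm}
Let $p\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $K$ is closed and convex and $\frac12\le\P(\T_p\in K)<1$, then $\P(\T_q\in K)$ is increasing in $q\in[p,\infty]$. The only exceptions are the half-spaces with the origin on the boundary, for which it is constant.
\item Let $g\colon\R^n\to\R$ be continuous and quasi-convex, and let $M$ be a median of $g(\T_p)$. Then $g(\T_q)\vee M$ is stochastically nonincreasing in $q\in[p,\infty]$. Hence $\E b(g(\T_q))$ is nonincreasing in $q\in[p,\infty]$ for each nondecreasing function $b$ that vanishes on $(-\infty,M]$.
\end{enumerate}
\end{corollary}

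The smallest value of $x$ in \eqref{eq:main} is the one that matters for critical values. Let $A\subset\R^n$ be a bounded set which is not contained in a ray from the origin, and put
\begin{equation*}
N(z):=\sup_{a\in A}\langle a,z\rangle.
\end{equation*}
Then $\P(N(\Z)>0)>\frac12$. So for $\al\in(0,\frac12]$ there is a unique $c_p=c_p(A,\al)>0$ with
\begin{equation*}
\P\big(N(\T_p)>c_p\big)=\al.
\end{equation*}
With $e_1,\dots,e_n$ the standard basis, $A=\{e_i-e_j\}$ gives Tukey's studentized range, $A=\{\pm e_i\}$ the studentized maximum modulus, and the unit sphere Scheff\'e's statistic; see \cite{hochberg-tamhane}. Finite sets of unit vectors give maxima of $t$ statistics with a common denominator and arbitrary correlations, Dunnett's among them. Curves on the sphere give confidence bands in regression. In each case the margin of error is a fixed multiple of
\begin{equation*}
R_p:=c_pS_p.
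\end{equation*}

\begin{corollary}\label{cor:crit}
For each such $A$ and each $\al\in(0,\frac12]$, the following hold on $(0,\infty]$.
\begin{enumerate}[(i)]
\item The ratio $c_p/\ka_p$ is decreasing in $p$. In particular, $c_p$ is decreasing, and so is $c_p/t_p$ if $\al<\frac12$.
\item The moment $\E R_p^s$ is decreasing in $p$ for each real $s\ge1$. Also, $\E b(R_p)$ is nonincreasing in $p$ for each nondecreasing convex $b\colon[0,\infty)\to[0,\infty)$.
\end{enumerate}
\end{corollary}

Part (ii) covers the expected widths of simultaneous intervals and the expected volumes of bounded confidence regions. It does not follow from the decrease of $c_p$ alone, since $\E S_p$ increases.

One can also say exactly how fast critical values may fall. For $a>0$ and $p<\infty$, let $w_p(a)$ be the upper $\al$-point of $(Z_1\vee a)/S_p$, and let $w_\infty(a):=t_\infty\vee a$.

\begin{proposition}\label{prop:range}
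Let $0<p<q\le\infty$ and $0<\al<\frac12$. Then, over all $n$ and $A$,
\begin{equation*}
\inf\frac{c_p}{c_q}=\frac{t_p}{t_q}\quad\text{and}\quad
\sup\frac{c_p}{c_q}=\sup_{a>0}\frac{w_p(a)}{w_q(a)}.
\end{equation*}
If $q=\infty$, the last supremum is attained at $a=t_\infty$.
\end{proposition}

We do not determine the infimum over the smaller class of symmetric sets $A$.

A version of Theorem~\ref{th:main} remains true for statistics that are not homogeneous in $\Z$.

\begin{theorem}\label{th:convex}
Let $g\colon\R^n\to\R$ be convex, let $0<p<q\le\infty$, and suppose that $\P(g(\Z)\le S_p)\ge\frac12$. Then
\begin{equation*}
\P\big(g(\Z)\le xS_q\big)\ge\P\big(g(\Z)\le S_p\big)\quad\text{for all }x\ge\E S_p/\E S_q.
\end{equation*}
\end{theorem}

This applies, for instance, to multiples of $z\mapsto N(z+\mu)$ with any $\mu\in\R^n$, and thus to the noncentral $F$ and noncentral studentized range distributions. The constant $\E S_p/\E S_q$ cannot be reduced: take $g(z)=z_1/t_p(\al)$ and let $\al\uparrow\frac12$.

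The next proposition marks the limits of these results. The threshold $\frac12$ cannot be improved uniformly in $n$ and $p$. Moreover, although the bound \eqref{eq:ratio} is monotone, the tail ratio of an individual norm need not be, even far in the tail.

\begin{proposition}\label{prop:sharp}\
\begin{enumerate}[(i)]
\item For each $\al\in(\frac12,1)$ there exist $n$, a finite $p$, and a centered ball $K\subset\R^n$ such that $\P(\T_p\notin K)=\al$ and $\P(\T_\infty\notin K)>\al\vee G_\infty(t_p)$.
\item For each $\varepsilon>0$ there exist $n$, a finite $p$, a norm $\|\cdot\|$ on $\R^n$, and $0<x_1<x_2$ such that $\P(\|\T_p\|>x_1)<\varepsilon$ and the ratio $\P(\|\T_\infty\|>x)/\P(\|\T_p\|>x)$ is greater at $x_2$ than at $x_1$.
\end{enumerate}
\end{proposition}

The geometric input to the proofs is Ehrhard's inequality \cite{ehrhard}: for convex sets $K_0,K_1\subset\R^n$ of positive measure and $\la\in(0,1)$,
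\begin{multline}\label{eq:ehrhard}
\Phi^{-1}\big(\P(\Z\in(1-\la)K_0+\la K_1)\big)\\
\ge(1-\la)\Phi^{-1}\big(\P(\Z\in K_0)\big)+\la\Phi^{-1}\big(\P(\Z\in K_1)\big).
\end{multline}
Together with a sign-change argument of the kind introduced by Karlin and Novikoff \cite{karlin-novikoff}, it reduces Theorem~\ref{th:main} to a statement on noncentral Student quantiles, Lemma~\ref{lem:noncentral}. Most of the work goes into that lemma. It rests on a reflection inequality for the speed at which the quantiles of the $\chi$ distribution move with $p$.

Fogarty \cite{fogarty} has used \eqref{eq:ehrhard} to compare Gaussian probabilities of convex sets above the median. Analogues of \eqref{eq:ehrhard} for Student measures were recently obtained by Huang, Tang and Wang \cite{huang-tang-wang} and by Byczkowski, Ma{\l}ecki and \.Zak \cite{byczkowski}. Those inequalities vary the set while $p$ stays fixed, and they are not used here.

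\section{Proofs}\label{proofs}

In Lemmas~\ref{lem:omega}--\ref{lem:skew}, fix $p\in(0,\infty)$. Let $Y=Y_p:=\sqrt p\,S_p$, and let $\rho=\rho_p$ be its density, which is proportional to $y^{p-1}e^{-y^2/2}$ on $(0,\infty)$. For $t>0$ and $y>0$ put
\begin{equation*}
\omega(t):=t^{1-p}e^{-t^2/2}\int_0^tu^{p-1}e^{u^2/2}\dd u
\quad\text{and}\quad
V(y):=\int_0^\infty\frac{y\,\omega(t)}{y^2+t^2}\dd t,
\end{equation*}
with $V(0):=0$. Then
\begin{equation}\label{eq:ode}
\omega'(t)+\Big(\frac{p-1}t+t\Big)\omega(t)=1.
\end{equation}
Series expansion and l'Hospital's rule give
\begin{equation}\label{eq:asymp}
\omega(t)=\frac tp\Big(1-\frac{t^2}{p+2}+O(t^4)\Big)\ \text{ as }t\downarrow0,
\qquad t\omega(t)\to1\ \text{ as }t\to\infty.
\end{equation}
So $V$ is positive and smooth on $(0,\infty)$, $V(y)=O(y\ln(1/y))$ as $y\downarrow0$, and $V(y)\to0$ as $y\to\infty$. It is clear from the definition that
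\begin{equation}\label{eq:star}
V(y)/y\ \text{ is decreasing in }y>0.
\end{equation}

\begin{lemma}\label{lem:omega}
One has $V(p/y)>V(y)$ for all $y\in(0,\sqrt p)$.
\end{lemma}

\begin{proof}
We first prove the same inequality for $\omega$. By \eqref{eq:ode}, the function
\begin{equation}\label{eq:eta}
\eta(t):=1-\frac{t\omega'(t)}{\omega(t)}=p+t^2-\frac t{\omega(t)}
\end{equation}
satisfies $t\eta'=2t^2-\eta\,(p+t^2-\eta)$. We claim that
\begin{equation}\label{eq:eta<}
\eta(t)<\eta_0(t):=\frac{2t^2}{p+t^2}\quad\text{for }0<t<\sqrt p.
\end{equation}
This holds near $0$, where $\eta(t)\sim2t^2/(p+2)$ by \eqref{eq:asymp}. At a first point $t<\sqrt p$ of equality one would have $\eta'(t)\ge\eta_0'(t)$, whereas
\begin{equation*}
t\eta'(t)=\eta_0(t)^2=\frac{4t^4}{(p+t^2)^2}<\frac{4pt^2}{(p+t^2)^2}=t\eta_0'(t).
\end{equation*}
This proves \eqref{eq:eta<}.

Now let $\Delta(t):=\ln\omega(p/t)-\ln\omega(t)$. Then $\Delta(\sqrt p)=0$, and $\Delta(0+)=0$ by \eqref{eq:asymp}. If $\Delta$ were not positive on $(0,\sqrt p)$, it would have a minimum point $t$ in that interval, with $\Delta(t)\le0$ and $\Delta'(t)=0$. The latter condition means that $\eta(t)+\eta(p/t)=2$. By \eqref{eq:eta}, $1/\omega(t)=t+p/t-\eta(t)/t$, so the former means that $\eta(p/t)\le p\eta(t)/t^2$. Together they give $\eta(t)\ge\eta_0(t)$, contrary to \eqref{eq:eta<}. Thus $\omega(p/t)>\omega(t)$ on $(0,\sqrt p)$.

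Finally, let $k(u):=1/(u+1/u)$, a decreasing function of $|\ln u|$. Then $V(y)=\int_0^\infty k(y/t)\,\omega(t)\dd t/t$. Splitting the integral at $\sqrt p$ and replacing $t$ by $p/t$ in the upper part, we get
\begin{equation*}
V(p/y)-V(y)=\int_0^{\sqrt p}\big[k(y/t)-k(yt/p)\big]\big[\omega(p/t)-\omega(t)\big]\frac{\dd t}t.
\end{equation*}
For $y,t\in(0,\sqrt p)$ one has $|\ln(y/t)|<|\ln(yt/p)|$, so both brackets are positive.
\end{proof}

\begin{lemma}\label{lem:speed}
If $\psi$ has a bounded continuous derivative on $[0,\infty)$, then
\begin{equation*}
\frac{\mathrm d}{\mathrm dp}\E\psi(Y_p)=\E\psi'(Y)V(Y).
\end{equation*}
\end{lemma}

\begin{proof}
Let $H:=y/(y^2+t^2)$ and $\tilde H:=t/(y^2+t^2)$. Then $\partial_yH=-\partial_t\tilde H$, $H/y=\tilde H/t$, and $yH=1-t\tilde H$. Integrating by parts and using \eqref{eq:ode}, we have
\begin{align*}
V'(y)+\Big(\frac{p-1}y-y\Big)V(y)
&=\lim_{R\to\infty}\int_0^R\Big[-\partial_t\tilde H+\Big(\frac{p-1}t+t\Big)\tilde H-1\Big]\omega\dd t\\
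&=\lim_{R\to\infty}\int_0^R(\tilde H-\omega)\dd t=C-\ln y,
\end{align*}
where $C:=\lim_{R\to\infty}\big(\ln R-\int_0^R\omega\dd t\big)$ does not depend on $y$. That is,
\begin{equation}\label{eq:rhoV}
(\rho V)'(y)=(C-\ln y)\rho(y).
\end{equation}
Since $\rho V$ vanishes at $0+$ and at $\infty$, it follows that $C=\E\ln Y$. Hence $(\rho V)'=-\partial_p\rho_p$, and one more integration by parts completes the proof.
\end{proof}

The identity $(\rho V)'=-\partial_p\rho_p$ says that $V(y)$ is the derivative in $p$ of the quantile of $Y_p$ located at $y$. So \eqref{eq:star} expresses the known monotonicity of ratios of gamma quantiles \cite{saunders-moran}. The function $V$ is not concave, but it behaves like a concave function on the chords that we need.

\begin{lemma}\label{lem:chord}
Suppose that $0\le y_1<y_2$ and $y_1y_2\le p$. Let $\ell(y)=a_0+a_1y$ agree with $V$ at $y_1$ and $y_2$. Then $a_0\ge0$, $V>\ell$ on $(y_1,y_2)$, and $V<\ell$ on $(0,\infty)\setminus[y_1,y_2]$.
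\end{lemma}

\begin{proof}
For $y_1=0$ this is \eqref{eq:star}. Let $y_1>0$; then $a_0>0$ by \eqref{eq:star}.

We claim that, for any $b_0>0$ and $b_1\ge0$, the function $F(y):=\rho(y)\big(V(y)-b_0-b_1y\big)$ has at most two zeros in $(0,\infty)$. Here zeros are counted with multiplicity. By \eqref{eq:rhoV}, $F'=-\rho Q$, where
\begin{align*}
Q(y)&=\ln y-C+b_0\Big(\frac{p-1}y-y\Big)+b_1(p-y^2),\\
y^2Q'(y)&=-b_0(p-1)+y-b_0y^2-2b_1y^3.
\end{align*}
If $p>1$, then $Q'$ has at most two positive zeros by Descartes' rule, so $F'$ has at most three; also $F(0+)=F(\infty)=0$. If $p\le1$, then $Q'$ has at most one positive zero, so $F'$ has at most two; also $F(\infty)=0$. In both cases Rolle's theorem gives the claim.

Apply the claim first to $V-V(y_1)$. This function vanishes at $y_1<\sqrt p$, is positive at $p/y_1$ by Lemma~\ref{lem:omega}, and is negative near $\infty$. So its second zero lies beyond $p/y_1$, and it is positive on $(y_1,p/y_1]$. This interval contains $y_2$, whence $a_1>0$.

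The claim now applies to $V-\ell$. Thus $y_1$ and $y_2$ are its only zeros, and both are simple. Since $V-\ell$ tends to $-a_0<0$ at $0$, its signs are as stated.
\end{proof}

\begin{lemma}\label{lem:skew}
Let $X:=\la Y$ with $\la>0$, and let $m:=\E X$. Then
\begin{equation*}
\E(X-m)e^{-k(X-\mu)^2}<0\quad\text{for all }k>0\text{ and }\mu\le m.
\end{equation*}
\end{lemma}

\begin{proof}
Let $f$ be the density of $X$, and put $d(u):=f(m+u)-f(m-u)$. Then $d(u)>0$ for $u>m$, while for $0\le u<m$
\begin{equation*}
\ln\frac{f(m+u)}{f(m-u)}=(p-1)\ln\frac{m+u}{m-u}-\frac{2mu}{\la^2}.
\end{equation*}
The right-hand side vanishes at $0$. It is strictly convex if $p>1$, and negative on $(0,m)$ if $p\le1$. So there is $u_0\in[0,m]$ with $d<0$ on $(0,u_0)$ and $d>0$ on $(u_0,\infty)$. Since $\int_0^\infty u\,d(u)\dd u=\E(X-m)=0$,
\begin{equation*}
\E(X-m)e^{-k(X-m)^2}=\int_0^\infty u\,d(u)\big(e^{-ku^2}-e^{-ku_0^2}\big)\dd u<0.
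\end{equation*}
This settles the case $\mu=m$. The general case follows because, with $a:=m-\mu\ge0$, one has $ue^{-k(u+a)^2}\le e^{-ka^2}ue^{-ku^2}$ for all real $u$.
\end{proof}

\begin{proof}[Proof of the first inequality in \eqref{eq:kappa}]
Let $p<\infty$ and $\tau:=t_p/\sqrt p\ge0$, so that $\E\Phi(\tau Y)=1-\al$. Put $\la:=(1+\tau^2)^{-1/2}$ and $X:=\la Y$. The density of $X$ is proportional to $\varphi(\tau y)\rho(y)$. If $\al<\frac12$, then implicit differentiation and Lemma~\ref{lem:speed} give
\begin{equation}\label{eq:kappa'}
-\frac{\mathrm d}{\mathrm dp}\ln\frac{\ka_p}{\sqrt p}
=\frac{\E\varphi(\tau Y)V(Y)}{\E\varphi(\tau Y)Y}=\frac{\E V(X)}{\E X}.
\end{equation}
This holds for $\al=\frac12$ too, by Lemma~\ref{lem:speed} with $\psi(y)=y$, since then $\tau=0$ and $\ka_p/\sqrt p=1/\E Y$. By \eqref{eq:star}, the last ratio in \eqref{eq:kappa'} is at least $\E V(Y)/\E Y=\frac{\mathrm d}{\mathrm dp}\ln\E Y_p$. So $\ka_p\E S_p$ is nonincreasing on $(0,\infty)$, and by continuity on $(0,\infty]$.
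\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:noncentral}
Let $0<\al\le\frac12$ and $\delta>0$, and let $t_{p,\delta}$ be the upper $\al$-point of $(Z_1+\delta)/S_p$. Then $t_{p,\delta}/\ka_p$ is decreasing in $p\in(0,\infty)$.
\end{lemma}

\begin{proof}
Keep $\tau$ and $X$ as in \eqref{eq:kappa'}, and note that $m:=\E X\le\E Y<\sqrt p$. Let $\beta:=t_{p,\delta}/\sqrt p$. Then
\begin{equation}\label{eq:level}
\E\Phi(\beta Y-\delta)=1-\al=\E\Phi(\tau Y),
\end{equation}
and so $\beta>\tau$. The ratio $\varphi(\beta y-\delta)/\varphi(\tau y)$ is proportional to
\begin{equation*}
w(y):=B\exp\Big(-\frac{\beta^2-\tau^2}2\,(y-\mu)^2\Big),
\quad\text{where }\mu:=\frac{\beta\delta}{\beta^2-\tau^2}>0.
\end{equation*}
Choose the constant $B>0$ so that $\E Xw(X)=m$. As in \eqref{eq:kappa'},
\begin{equation*}
-\frac{\mathrm d}{\mathrm dp}\ln\frac{t_{p,\delta}}{\sqrt p}
=\frac{\E\varphi(\beta Y-\delta)V(Y)}{\E\varphi(\beta Y-\delta)Y}=\frac{\E w(X)V(X)}m.
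\end{equation*}
Thus it is enough to show that
\begin{equation}\label{eq:goal}
\E\big(w(X)-1\big)V(X)>0.
\end{equation}

We first show that $\mu<m$. For $s\ge\tau$ let $J(s):=\E\Phi\big(sY-(s-\tau)m\big)$. For $s>\tau$, the derivative $J'(s)=\E(Y-m)\varphi\big(sY-(s-\tau)m\big)$ is a positive multiple of
\begin{equation*}
\E(X-m)\exp\Big(-\frac{s^2-\tau^2}2\Big(X-\frac{sm}{s+\tau}\Big)^2\Big),
\end{equation*}
which is negative by Lemma~\ref{lem:skew}. (This is where the condition $\tau\ge0$, that is, $\al\le\frac12$, is essential.) Hence $J(\beta)<J(\tau)=1-\al$. Comparison with \eqref{eq:level} gives $\delta<(\beta-\tau)m$, and so $\mu<\beta m/(\beta+\tau)\le m$.

Lemma~\ref{lem:skew} now yields $\E(X-m)w(X)<0$. In view of the choice of $B$,
\begin{equation}\label{eq:two}
\E\big(w(X)-1\big)X=0\quad\text{and}\quad\E\big(w(X)-1\big)>0.
\end{equation}
In particular, $\{y\in\R\colon w(y)>1\}=(\mu-u,\mu+u)$ for some $u>0$. Let $y_1:=(\mu-u)\vee0$ and $y_2:=\mu+u$. Then $y_1y_2\le\mu^2<p$, so Lemma~\ref{lem:chord} applies. With $\ell$ and $a_0$ as in that lemma, $w-1$ and $V-\ell$ have the same sign on $(0,\infty)$. By \eqref{eq:two},
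\begin{equation*}
\E\big(w(X)-1\big)V(X)=\E\big(w(X)-1\big)\big(V(X)-\ell(X)\big)+a_0\E\big(w(X)-1\big)>0,
\end{equation*}
which is \eqref{eq:goal}.
\end{proof}

Two more lemmas connect this with convex sets.

\begin{lemma}\label{lem:reduction}
Let $0<p<q<\infty$ and $0<\theta\le1$, and let $h\colon(0,\infty)\to\R$ be concave. Then there is an affine function $\ell$, equal to $h$ at two distinct points, such that
\begin{equation*}
\E\Phi(h(S_p))=\E\Phi(\ell(S_p))\quad\text{and}\quad
\E\Phi(h(\theta S_q))\ge\E\Phi(\ell(\theta S_q)).
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $h$ is not affine. The ratio $L(s)$ of the densities of $\theta S_q$ and $S_p$ is proportional to $s^{q-p}\exp\big(-(q/\theta^2-p)s^2/2\big)$. It increases from $0$ on some interval $(0,s_*]$ and then decreases to $0$. For $u\in(0,s_*)$, define $u^*>s_*$ by $L(u^*)=L(u)$. Suppose that $D$ is a bounded Borel function with $D\ge0$ on $[u,u^*]$, $D\le0$ elsewhere, and $\E D(S_p)=0$. Then
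\begin{equation}\label{eq:cut}
\E D(\theta S_q)=\E D(S_p)\big(L(S_p)-L(u)\big)\ge0.
\end{equation}

Let $\ell_u$ be the affine function equal to $h$ at $u$ and $u^*$, and let $D_u:=\Phi\circ h-\Phi\circ\ell_u$. By concavity, $D_u$ has the required signs. Since $\E D_u(S_p)$ is continuous in $u$, it remains to see that it takes values of both signs.

Along some sequence $u\uparrow s_*$, the lines $\ell_u$ converge to a supporting line of $h$ at $s_*$. That line majorizes $h$ and differs from it, so $\E D_u(S_p)$ has a negative limit along the sequence.

Next, fix $v\in(0,s_*)$ such that $h$ is not affine on $I:=[v,v^*]$. For $u<v$ one has $\ell_u\le\ell_v$ at the ends of $I$, and hence on $I$. So
\begin{equation*}
\E D_u(S_p)\ge\E D_v(S_p)\mathbf I\{S_p\in I\}-\P(S_p\notin[u,u^*]),
\end{equation*}
which is positive for small $u$.
\end{proof}

\begin{lemma}\label{lem:h}
Let $K\ne\R^n$ be a closed convex set, other than a half-space, with the origin in its interior. Let $r>0$ be the distance from the origin to the boundary of $K$, and let
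\begin{equation*}
h(s):=\Phi^{-1}\big(\P(\Z\in sK)\big),\quad s>0.
\end{equation*}
Then $h$ is finite and concave, $h(s)-rs$ is negative and nondecreasing, and $h(s)/s$ is increasing with limit $r$ as $s\to\infty$.
\end{lemma}

These facts are standard, and the monotonicity of $h(s)/s$ goes back to Landau and Shepp \cite{landau-shepp}.

\begin{proof}
The set $K$ contains the centered ball of radius $r$ and is a proper closed subset of a half-space $\{z\colon\langle e,z\rangle\le r\}$ with $|e|=1$. So
\begin{equation*}
\Phi^{-1}\big(\P(|\Z|\le rs)\big)\le h(s)<rs,
\end{equation*}
and therefore $h(s)/s\to r$. Concavity follows from \eqref{eq:ehrhard}. Hence every chord of $h$ has slope at least $r$. Finally, a negative nondecreasing function divided by $s$ is increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For half-spaces the equality is clear. Suppose that $K$ is not a half-space. Then the origin is interior to $K$, since otherwise $K$ would be a proper closed subset of a half-space of probability $\frac12$. Take $h$ and $r$ as in Lemma~\ref{lem:h}, and write $t:=t_p$ and $\theta:=\ka_q/\ka_p<1$. We have
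\begin{equation}\label{eq:levels}
\E\Phi(h(S_p))=\E\Phi(tS_p)=\E\Phi(t\theta S_q)=1-\al.
\end{equation}
As $h(s)<rs$, it follows that $r>t$. So $h(s)-ts$ is increasing, and by \eqref{eq:levels} it has a zero $s_0>0$. The function
\begin{equation*}
D(s):=\Phi(h(s))-\Phi(ts)
\end{equation*}
thus has the sign of $s-s_0$. We must prove that $\E D(xS_q)>0$ for all $x\ge\theta$.

Let first $q<\infty$, and let $\ell(s)=\beta s-\delta$ be given by Lemma~\ref{lem:reduction}. Then $\beta\ge r>t$ and $\E\Phi(\beta S_p-\delta)=1-\al$. Hence $\delta>0$ and $\beta=t_{p,\delta}$. By Lemma~\ref{lem:noncentral}, $\beta\theta>t_{q,\delta}$, and so
\begin{equation*}
\E\Phi(h(\theta S_q))\ge\E\Phi(\beta\theta S_q-\delta)>1-\al.
\end{equation*}
That is, $\E D(\theta S_q)>0$. For $x>\theta$, the ratio $\Lambda$ of the densities of $xS_q$ and $\theta S_q$ is increasing. Therefore
\begin{equation*}
\E D(xS_q)=\E D(\theta S_q)\Lambda(\theta S_q)\ge\Lambda(s_0)\E D(\theta S_q)>0.
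\end{equation*}

It remains to consider $q=\infty$. Taking $x=\ka_q/\ka_p$ in \eqref{eq:main} and letting $q\to\infty$, we get
\begin{equation}\label{eq:weak}
\P(\Z\notin K/\ka_p)\le\al.
\end{equation}
To make this strict, fix $p'\in(p,\infty)$. The probability $\P(\T_{p'}\notin xK)$ is continuous in $x$ and less than $\al$ at $x=\ka_{p'}/\ka_p$. It exceeds $\frac12$ for small $x>0$, because $h(0+)\le h(s_0)-rs_0<0$. So it equals $\al$ at some $x'\in(0,\ka_{p'}/\ka_p)$. Applying \eqref{eq:weak} to $p'$ and $x'K$ gives $\P\big(\Z\notin(x'/\ka_{p'})K\big)\le\al$. Since $h$ is increasing and $x'/\ka_{p'}<1/\ka_p$, inequality \eqref{eq:weak} is strict. This means that $D(1/\ka_p)>0$, and hence $D(x)>0$ for all $x\ge1/\ka_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sm}]
By \eqref{eq:ratio} and the theorem of \cite{pinelis}, for $q>p$,
\begin{equation*}
\P(\T_q\notin K)\le G_q(t_p)\le G_p(t_p)=\P(\T_p\notin K).
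\end{equation*}
Equality holds throughout only if $K$ is a half-space and $t_p=0$. The hypothesis of (i) is therefore inherited by every larger value of $p$, and (i) follows. For (ii), apply (i) to those of the sets $\{g\le u\}$, $u\ge M$, that differ from $\R^n$.
\end{proof}

We shall use the following well-known comparison. For $p<q$ and any convex function $\psi$ on $[0,\infty)$,
\begin{equation}\label{eq:cx}
\E\psi(S_q/\E S_q)\le\E\psi(S_p/\E S_p).
\end{equation}
For $q=\infty$ this is Jensen's inequality. For $q<\infty$, the ratio of the two densities is, up to a change of scale, the function $L$ in the proof of Lemma~\ref{lem:reduction} with $\theta=\E S_p/\E S_q$. So it exceeds $1$ exactly on some interval $(u,u^*)$. As the two means agree, \eqref{eq:cx} follows on subtracting from $\psi$ its chord over that interval.

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
Let $p<q$. The closed convex set $K:=\{N\le c_p\}$ is not a half-space, because $A$ is not contained in a ray. By Theorem~\ref{th:main} with $x=\ka_q/\ka_p$, we have $\P(N(\T_q)>xc_p)<\al$. So $c_q<xc_p$, which together with \eqref{eq:kappa} proves (i).

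It follows from (i) and \eqref{eq:kappa} that $\E R_q<\E R_p$. Using \eqref{eq:cx} and then the monotonicity of $b$, we get
\begin{equation*}
\E b(R_q)\le\E b\big((\E R_q)\,S_p/\E S_p\big)\le\E b(R_p).
\end{equation*}
The last inequality is strict for $b(x)=x^s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
The lower bound is Corollary~\ref{cor:crit}(i). It is approached by $A=\{e_1,e_1+\varepsilon e_2\}$ as $\varepsilon\downarrow0$. Next, for $N(z)=z_1\vee(a|z|/\sqrt n)$, the variable $N(\Z)$ converges in distribution to $Z_1\vee a$ as $n\to\infty$, and $c_p/c_q\to w_p(a)/w_q(a)$. So only the upper bound on $c_p/c_q$ remains to be proved. Let $h$ and $r$ correspond to $K=\{N\le1\}$ as in Lemma~\ref{lem:h}.

If $q=\infty$, rescale $N$ so that $c_\infty=t_\infty$. Then $h(t_\infty)=t_\infty$, and so $h(s)\ge s$ for $s\ge t_\infty$. Thus $N(\Z)$ is stochastically at most $Z_1\vee t_\infty$, and $c_p/c_\infty\le w_p(t_\infty)/w_\infty(t_\infty)$.

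If $q<\infty$, rescale $N$ so that $c_p=1$, and put $\theta:=c_q<1$. With $s_*$ and $u^*$ as in the proof of Lemma~\ref{lem:reduction}, let $\beta_u:=h(u^*)/u^*$ and
\begin{equation*}
D_u(s):=\Phi(\beta_us)\,\mathbf I\{s\ge u\}-\Phi(h(s)).
\end{equation*}
Since $h(s)/s$ is increasing, $D_u\ge0$ on $[u,u^*]$ and $D_u<0$ elsewhere. The continuous function $u\mapsto\E D_u(S_p)$ has a negative limit as $u\uparrow s_*$. It has a positive limit as $u\downarrow0$, because then $\beta_u\to r$. Choose $u$ at which it vanishes. By \eqref{eq:cut},
\begin{equation*}
\E\Phi(\beta_uS_p)\mathbf I\{S_p\ge u\}=1-\al\le\E\Phi(\beta_u\theta S_q)\mathbf I\{\theta S_q\ge u\}.
\end{equation*}
The equality forces $\beta_u>0$. With $a:=\beta_uu$, these relations say that $w_p(a)=\beta_u$ and $w_q(a)\le\beta_u\theta$. So $c_p/c_q=1/\theta\le w_p(a)/w_q(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
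It is enough to treat $x=\theta:=\E S_p/\E S_q$. We may assume that $q<\infty$, since the case $q=\infty$ then follows by the portmanteau theorem. Let $W:=g(\Z)$ and $\al:=\P(W>S_p)\le\frac12$.

Suppose first that $W$ has an everywhere positive density. Then $\al>0$, and $h(s):=\Phi^{-1}(\P(W\le s))$ is finite and increasing. It is concave by \eqref{eq:ehrhard}, applied to the sublevel sets of $g$. Let $\ell(s)=\beta s-\delta$ be given by Lemma~\ref{lem:reduction}, so that $\beta>0$. It suffices to show that $\E\Phi(\beta\theta S_q-\delta)\ge1-\al$. If $\delta>0$, then $\beta=t_{p,\delta}$, and this holds because $\beta\theta\ge\beta\ka_q/\ka_p>t_{q,\delta}$, by \eqref{eq:kappa} and Lemma~\ref{lem:noncentral}. If $\delta\le0$, then $\Phi\circ\ell$ is concave on $[0,\infty)$, and it holds by \eqref{eq:cx}.

In general, we may assume that $\P(W>0)>0$, as otherwise both probabilities equal $1$. Then $\P(W\le yS_p)>\frac12$ for each $y>1$. Let $Z_0$ be a further independent standard normal variable. For small $\varepsilon>0$, the case already treated applies to $(W+\varepsilon Z_0)/y$, which is a convex function of $(Z_0,\Z)$. Let $\varepsilon\downarrow0$ and then $y\downarrow1$.
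\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Both parts use two limits: $|\Z|/\sqrt n\to1$ in probability as $n\to\infty$, and $\sqrt{2p}\,(S_p-1)\to Z_1$ in distribution as $p\to\infty$.

For (i), fix $p$ with $\P(S_p\le1)<\al$, so that the $\al$-quantile $s$ of $S_p$ exceeds $1$. Let $K$ be the centered ball with $\P(\T_p\notin K)=\al$. As $n\to\infty$, its radius divided by $\sqrt n$ tends to $1/s<1$. So $\P(\T_\infty\notin K)\to1$.

For (ii), choose $a>0$ with $\gamma:=\P(|Z_1|>a)<\varepsilon/2$, and let $\|z\|:=(|z_1|/a)\vee(|z|/\sqrt n)$. Take $x=1+u/\sqrt{2p}$ with $u>0$. As first $n\to\infty$ and then $p\to\infty$,
\begin{equation*}
\P(\|\T_\infty\|>x)\to\gamma\quad\text{and}\quad
\P(\|\T_p\|>x)\to\gamma+(1-\gamma)G_\infty(u).
\end{equation*}
The ratio of these limits is increasing in $u$. It remains to take $0<u_1<u_2$ with $G_\infty(u_1)<\varepsilon/2$, then $p$ large, and then $n$ large.
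\end{proof}

\end{document}
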